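# REVERSE AND TANGENT SWEEPS THROUGH NESTED ATTRACTIVE FIXED POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether reverse sweeps are enough to compute the adjoint of $d$ nested fixed point iterations efficiently, or whether it pays to traverse the same graphs in the tangent direction as well. We consider nests in which each loop communicates only with its neighbours, and has attraction constant $\tau\ge 1/2$ and coupling constant $\kappa$ in the Euclidean norm. We count the sweeps per digit of accuracy needed by deterministic methods, in the worst case over all dimensions.

The answer is governed by $\gamma=\kappa/(1-\tau)^2$. For $\gamma\le2$ we determine the cost with both kinds of sweep up to an absolute constant, and the cost with reverse sweeps alone up to constants in the exponent. If $\gamma<1$, both costs are bounded independently of $d$. At $\gamma=1$ the first is of order $d^2/(1-\tau)$, while the second is $\exp(\Theta(\sqrt d))/(1-\tau)$. If $1<\gamma\le2$, the first grows like $\gamma^d$ and the second at a strictly larger exponential rate.

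**1. Introduction.** Many programs compute an intermediate vector as the limit of an iteration $y:=\Phi(y,u)$. Christianson [4], following Gilbert [7], showed how reverse accumulation should treat such a loop. If $\|\Phi_y\|\le\tau<1$, the adjoint is the fixed point of $\zeta:=r+\zeta\Phi_y$. It can be found by sweeping backwards repeatedly through the graph of one application of $\Phi$, and about $1/(1-\tau)$ sweeps reduce the error by a factor $e$. The method has been built into differentiation tools and used on large models [8][16].

The body of a loop often contains another loop [2][17]. In [4] this is handled by recursion, and the resulting cost is not analysed. However the tolerances and starting values of such a recursion are chosen, the stored graphs are only ever traversed backwards. Yet they can be traversed in the tangent direction at similar cost. For a single loop this gains no more than a constant factor in the worst case. We ask whether the same is true for a nest, and how strongly the loops must be coupled before depth affects the cost at all.

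Convergence and termination of nested iterations are studied in [11] and [1]. For multilevel optimization, [17] gives complexity bounds at fixed depth, and an example in which the sensitivities grow exponentially with depth. These works do not give lower bounds for arbitrary methods, or compare the two directions of sweep.

The closest results concern general linear systems. It is classical that the transpose can help enormously [12]. Dereziński, Epperly and Meyer [5] prove that with the transpose the worst case cost per digit is of the order of the condition number, whereas without it the cost can equal the dimension even for a perfectly conditioned matrix. See also [3][10]. This does not settle our question, because a nest can always be solved by reverse sweeps at a cost independent of the dimension. What has to be determined is how much the attraction of each loop is worth.

We show that there is a threshold at $\kappa=(1-\tau)^2$, and that the two kinds of method behave very differently near it. Put $\gamma=\kappa/(1-\tau)^2$. The table gives the order of the optimal cost per digit, in units of $1/(1-\tau)$, under the assumptions stated in the abstract. In the first and last rows we take $d\ge1/|1-\gamma|$.

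| | reverse and tangent sweeps | reverse sweeps only |
|---|---|---|
| $\gamma<1$ | $(1-\gamma)^{-2}$ | $\exp\Theta((1-\gamma)^{-1/2})$ |
| $\gamma=1$ | $d^2$ | $\exp\Theta(\sqrt d)$ |
| $1<\gamma\le2$ | $\gamma^d(\gamma-1)^{-2}$ | $\exp\Theta(d\sqrt{\gamma-1})$ |

The upper bounds in the first column come from a classical iteration. The matching lower bounds, and both bounds in the second column, appear to be new.

In the next section we define the problem and state the two theorems. In section 3 we give the algorithms, and in section 4 we prove the lower bounds. Section 5 draws a consequence for the forward pass, and the final section lists what remains open.

**2. Nests and Sweeps.** All norms are Euclidean unless otherwise indicated, and logarithms are natural.

**Definition 2.1** A *nest* of depth $d$ has state vectors $y_1,\dots,y_d$, a parameter $y_0=u$, and differentiable *bodies* $G_j(y_{j-1},y_j,y_{j+1})$, the last argument being absent for $j=d$. Loop $j$ iterates the constructor

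$$\Phi_j(y_j,y_{j-1})=G_j(y_{j-1},y_j,y^*_{j+1}(y_j)),$$

where $y^*_{j+1}(y_j)$ is the fixed point of loop $j+1$. Write $A_j,B_j,C_j$ for the derivatives of $G_j$ with respect to $y_j,y_{j+1},y_{j-1}$ at the solution. By implicit differentiation, the derivative of $\Phi_j$ with respect to $y_j$ is

$$T_d=A_d,\qquad T_j=A_j+B_j(I-T_{j+1})^{-1}C_{j+1}.$$

We require that $\|T_j\|\le\tau<1$, $\|C_j\|\le\kappa$ and $\|B_j\|\le1$.

The first two conditions are the bounds on $\Phi_y$ and $\Phi_u$ for a well behaved constructor in [4]. The third fixes the units. Any matrices satisfying these conditions arise from a nest with linear bodies. By multiplying $y_2,\dots,y_d$ by known scalars we can share the factor $\kappa$ between $B_j$ and $C_{j+1}$ as we please. Unless otherwise stated we take both bounds to be $\sqrt\kappa$.

Throughout, we write

$$\mu=1-\tau,\qquad \gamma=\frac{\kappa}{\mu^2},\qquad s=\sqrt\gamma,\qquad k=\frac{1+\tau}{1-\tau}.$$

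To first order, a change in $T_{j+1}$ changes $T_j$ by at most $\gamma$ times as much. Note that $k\ge3$ when $\tau\ge1/2$.

Given a row vector $r$, the reverse pass has to compute $\zeta=r(I-T_1)^{-1}$, after which $\bar u=\zeta C_1$.

**Definition 2.2** A *reverse sweep* takes row vectors $w_1,\dots,w_d$ and returns all the products $w_jA_j$, $w_jB_j$, $w_jC_j$. A *tangent sweep* returns the corresponding products with column vectors. A *method* is a deterministic procedure which knows $d,\tau,\kappa$, the dimensions and $r$, and which has access to the nest only through sweeps. It may do any amount of other exact arithmetic.

Let $N_1(\epsilon)$ be the least number of reverse sweeps with which a method can guarantee an output $\hat\zeta$ satisfying

$$\mu\|\hat\zeta-\zeta\|\le\epsilon\|r\|$$

for all nests, of all dimensions. Let $N_2(\epsilon)$ be the same when both kinds of sweep are allowed. The *cost per digit* is $W_i=\limsup_{\epsilon\to0}N_i(\epsilon)/\log(1/\epsilon)$.

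A sweep traverses each body once. Any schedule of $N$ traversals of individual bodies can be carried out in $N$ sweeps. Lower bounds for $N_1$ therefore apply to the recursive reverse pass of [4], with any stopping criteria or acceleration.

**Theorem 2.3** Suppose $1/2\le\tau<1$ and $0<\gamma\le k$. Put $\Gamma=1+s+\cdots+s^{d-1}$. Then

$$\frac{\Gamma^2}{48\mu}\le W_2\le\frac{6\Gamma^2}{\mu}.$$

Moreover $N_2(\epsilon)\le(6\Gamma^2/\mu)\log(2\Gamma^2/\epsilon)+3$ for $\epsilon\le1$.

**Theorem 2.4** Suppose $1/2\le\tau<1$ and $0<\gamma\le2$. Put

$$\Lambda=\min\{\sqrt d,\,(1-\gamma)^{-1/2}\}\ \text{ if }\gamma<1,\qquad \Lambda=\sqrt d+d\sqrt{\gamma-1}\ \text{ if }\gamma\ge1.$$

There are absolute constants $c,c'>0$ such that

$$\frac{c\,e^{c\Lambda}}{\mu}\le W_1\le\frac{e^{c'\Lambda}}{\mu}.$$

The upper bound holds for $N_1(\epsilon)/\log(1/\epsilon)$ whenever $\epsilon\le1/2$. If $\gamma\ge1$, the lower bound holds for this ratio whenever $\epsilon\le1/(9d)$.

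Finally, for any fixed $1/2\le\tau<1$ and $1<\gamma<k$, the cost $W_1$ is at least a positive constant, depending on $\tau$ and $\gamma$, times $\lambda^d$, where

$$\lambda=\frac{k+\gamma\alpha}{1+\alpha}>\gamma,\qquad \alpha=\sqrt{\frac{k^2-1}{\gamma^2-1}}.$$

For example, if $\tau=0.9$ and $\kappa=0.02$, then $W_2$ grows like $2^d$ and $W_1$ at least like $3.42^d$.

Both algorithms work with all the loops at once. Let $J$ be the block tridiagonal Jacobian of $(G_1,\dots,G_d)$ with respect to $(y_1,\dots,y_d)$, and put $M=(I-J)/\mu$. Let $U$ and $L$ be the superdiagonal and subdiagonal parts of $J/\mu$, and let $D$ be block diagonal with blocks $(I-T_j)/\mu$. A product with $M$ or $M^T$ costs one sweep.

**Lemma 2.5** We have $M=(D-U)D^{-1}(D-L)$, and $\mu\zeta$ is the first block of $\tilde rM^{-1}$, where $\tilde r=(r,0,\dots,0)$. Also $\|M^{-1}\|\le\Gamma^2$, and if $\gamma\le k$ then $\|M\|\le6/\mu$.

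**Proof:** The product equals $D+UD^{-1}L-U-L$. Its diagonal blocks are $(I-A_j)/\mu$, by the recurrence for $T_j$, so it is $M$. Hence

$$M^{-1}=(I-D^{-1}L)^{-1}D^{-1}(I-UD^{-1})^{-1}.\tag{1}$$

The outer factors are unit lower and unit upper triangular, so the leading block of $M^{-1}$ is $\mu(I-T_1)^{-1}$. We have $\|D^{-1}\|\le1$ and $\|U\|,\|L\|\le s$. The Neumann series of each outer factor has only $d$ nonzero terms, and so has norm at most $\Gamma$.

If $\gamma\le k$ then $\kappa\le1-\tau^2$, so $\|I-J\|\le(1+\tau)+\kappa/\mu+2\sqrt\kappa\le6$.

QED.

**3. Implementation Strategy.** With both kinds of sweep we can use the normal equations.

**Algorithm 3.1** Apply Chebyshev iteration, starting from zero, to $xMM^T=\tilde rM^T$. Return the first block of $x$, divided by $\mu$.

For a positive definite matrix with spectrum in a known interval $[m,\chi^2m]$, $n$ steps of Chebyshev iteration multiply the error by at most $2((\chi-1)/(\chi+1))^n\le2e^{-2n/\chi}$ [9]. By Lemma 2.5 we may take $\chi=6\Gamma^2/\mu$, and the initial error is at most $\Gamma^2\|r\|$. Each step costs two sweeps, and the right hand side costs one. This proves the upper bounds in Theorem 2.3.

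For the rest of this section only reverse sweeps are allowed, and $\tau\ge1/2$, $\gamma\le2$. We shall damp each loop, the outer ones at least as heavily as the inner ones, and then withdraw the damping gradually. Put

$$\eta=\min\{\tfrac12,\max\{|1-\gamma|,1/d\}\},\qquad \varrho=\min\{1,(1-\eta)^2/\gamma^2\},\qquad R=\varrho^{1-d}.$$

Rescale the states so that $\|U\|\le\sqrt{1-\eta}$ and $\|L\|\le\gamma/\sqrt{1-\eta}$. Let $\Sigma$ be block diagonal with blocks $\varrho^{j-d}I$, and put $M_t=M+t\Sigma$.

For $t>0$ let $\sigma_j=t\varrho^{j-d}$, so that $tR=\sigma_1\ge\cdots\ge\sigma_d=t$, and define $\langle x,y\rangle_\sigma=\sum_j\sigma_j\langle x_j,y_j\rangle$. The induced operator norm $\|\cdot\|_\sigma$ does not depend on $t$. Since $\varrho\ge1/16$, we have

$$\|L\|_\sigma\le\sqrt{1-\eta},\qquad \|U\|_\sigma\le\sqrt{(1-\eta)/\varrho}\le4.\tag{2}$$

The following estimate controls how quickly the damping can be withdrawn.

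**Lemma 3.2** For $t>0$ the matrix $M_t$ is invertible, and

$$\|M_t^{-1}\Sigma\|_\sigma\le\ell(t):=\frac1t\min\left\{1+\frac4{\sqrt t},\ \frac2{\sqrt\eta},\ \frac{2\sqrt{tR}}{\eta}\right\}.$$

**Proof:** Suppose $M_tx=t\Sigma y$. Put $z=D^{-1}Lx$, $w=x-z$ and $K=D-I$. Each block $(\tau I-T_j)/\mu$ of $K$ has a nonnegative quadratic form.

By (2), $\|z+Kz\|_\sigma^2=\|Lx\|_\sigma^2\le(1-\eta)\|x\|_\sigma^2$. Expanding, and substituting $z=x-w$ in $\|z\|_\sigma^2$, gives

$$\eta\|x\|_\sigma^2+\|w\|_\sigma^2+2\langle Kz,z\rangle_\sigma+\|Kz\|_\sigma^2\le2\langle x,w\rangle_\sigma.$$

By Lemma 2.5, $Mx=(D-U)w$. Hence $Uw=w+g$, where $g=Kw+t\Sigma(x-y)$. From $\|w+g\|^2\le(1-\eta)\|w\|^2$ and $\langle Kw,w\rangle\ge0$ we obtain

$$\eta\|w\|^2+\|g\|^2+2\langle x,w\rangle_\sigma\le2\langle y,w\rangle_\sigma.$$

On adding these two inequalities the terms $\langle x,w\rangle_\sigma$ cancel, leaving

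$$Q:=\eta\|x\|_\sigma^2+\|w\|_\sigma^2+\eta\|w\|^2+2\langle Kz,z\rangle_\sigma+\|Kz\|_\sigma^2+\|g\|^2\le2\langle y,w\rangle_\sigma.$$

Every term of $Q$ is nonnegative, and $Q\ge(1+\eta/\sigma_1)\|w\|_\sigma^2$. Therefore

$$\eta\|x\|_\sigma^2\le Q\le\frac{4\sigma_1}{\sigma_1+\eta}\|y\|_\sigma^2.$$

This proves invertibility, and gives the second and third bounds in the minimum.

For the first bound, $\langle Kx,x\rangle\ge0$ implies

$$-\langle Kw,x\rangle\le\langle Kz,z\rangle+\langle Kz,w\rangle\le Q/(2t).$$

Take the inner product of the definition of $g$ with $x$, and use $Q\le4\|y\|_\sigma^2$. Then

$$\|x\|_\sigma^2=\langle y,x\rangle_\sigma+\langle g,x\rangle-\langle Kw,x\rangle\le\left(1+\frac2{\sqrt t}\right)\|y\|_\sigma\|x\|_\sigma+\frac2t\|y\|_\sigma^2.$$

Hence $\|x\|_\sigma\le(1+4/\sqrt t)\|y\|_\sigma$.

QED.

The function $\ell$ is decreasing. Splitting the range at $\eta/R$ and $\eta$ gives

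$$\int_0^{12}\ell(t)\,dt\le\frac{12+2\log R}{\sqrt\eta}+\log\frac{12}\eta=O(\Lambda).\tag{3}$$

To check the last step, note that $\log R\le8d\eta$ in all cases. If $\gamma<1$, then either $R=1$ or $d\eta\le1$, and $\eta^{-1/2}\le\sqrt2\Lambda$. If $\gamma\ge1$, then $\eta^{-1/2}\le\sqrt{2d}$ and $d\sqrt\eta\le\Lambda$.

We now follow the path $M_t$ by Newton's iteration for the inverse, a device used for structured matrices in [14]. The matrices $P_i$ below are never formed. They denote recursive procedures acting on row vectors.

**Algorithm 3.3**

Step 1. Choose $12=t_0>t_1>\cdots>t_m=0$ so that $\ell$ has integral at most $1/5$ over each subinterval. By (3) we can take $m=O(\Lambda)$.

Step 2. With $\Delta=I/\mu+12\Sigma$ and $F=I-\Delta^{-1}M_{12}$, let $P_0=\sum_{0\le i<\lceil2/\mu\rceil}F^i\Delta^{-1}$.

Step 3. For $i=1,\dots,m$ let $P_i=2P_{i-1}-P_{i-1}M_{t_i}P_{i-1}$.

Step 4. Starting from $x=0$, repeat $x:=x+(\tilde r-xM)P_m$. Return the first block of $x$, divided by $\mu$.

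**Proposition 3.4** Algorithm 3.3 attains the upper bound of Theorem 2.4.

**Proof:** We claim that $\|I-P_iM_{t_i}\|_\sigma\le1/4$ for every $i$.

Since $\|A_j\|\le\tau+\gamma\mu\le1+\mu$, the bounds (2) give

$$\|F\|_\sigma\le\frac{1+6\mu}{1+12\mu}\le1-\frac{6\mu}7.$$

As $I-P_0M_{12}=F^{\lceil2/\mu\rceil}$, the claim holds for $i=0$.

Suppose it holds for $P=P_{i-1}$ and $t=t_{i-1}$. We have $(t-t_i)\ell(t)\le1/5$, and

$$I-PM_{t_i}=(I-PM_t)+(t-t_i)(PM_t)(M_t^{-1}\Sigma).$$

By Lemma 3.2 this has norm at most $\frac14+\frac54\cdot\frac15=\frac12$. Its square is $I-P_iM_{t_i}$, and the claim follows.

Applying $P_0$ to a row vector takes at most $2/\mu$ reverse sweeps. Each stage of Step 3 doubles the count and adds one. So one repetition of Step 4 costs at most $3\cdot2^m/\mu$ sweeps.

After $n$ repetitions the error is $\tilde r(I-P_mM)^nM^{-1}$. By (1) and (2), $\|M^{-1}\|_\sigma\le4\sqrt R/\eta^2=e^{O(\Lambda)}$. The Euclidean norm of the leading block of any matrix is at most the $\sigma$-norm of that matrix. Hence $n=O(\Lambda+\log(1/\epsilon))$ suffices. Since $\Lambda\ge1$, the total is at most $e^{c'\Lambda}\mu^{-1}\log(1/\epsilon)$ for $\epsilon\le1/2$.

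QED.

**4. Lower Bounds.** We first reduce the problem to polynomial approximation, by the resisting oracle argument of Nemirovsky [13]. The use of poles to bound such approximations is familiar from Krylov methods [6]. The work lies in constructing nests which have a pole in the right place.

Call $a\in\mathbb C^d$ a *scalar nest* if the numbers

$$t_d=a_d,\qquad t_j=a_j+\frac{\kappa}{1-t_{j+1}}$$

all have modulus at most $\tau$. For such $a$ put $f(a)=1/(1-t_1)$. Let $\mathcal P_n$ denote the polynomials of total degree at most $n$ in $a$ when only reverse sweeps are allowed, and in $a$ and $\bar a$ when both kinds are allowed.

**Lemma 4.1** Let $S$ be a compact set of scalar nests, closed under conjugation. For any method using $N$ sweeps there are a real nest with linear bodies and a unit vector $r$ for which

$$\|\hat\zeta-\zeta\|\ge\delta:=\inf_{p\in\mathcal P_N}\max_S|f-p|.$$

**Proof:** Assume $\delta>0$. By duality for best uniform approximation from a finite dimensional space [15], there is a finitely supported complex measure on $S$, of total variation one, which annihilates $\mathcal P_N$ and integrates $f$ to $\delta$. In $L^2$ of its modulus, $f$ is at distance at least $\delta$ from $\mathcal P_N$. The same holds for the reflection of that modulus under conjugation, and hence for the average $\omega$ of the two.

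Let $H$ be the real Hilbert space of functions $g\in L^2(\omega)$ with $g(\bar a)=\overline{g(a)}$, and let $H_n$ consist of those represented in $\mathcal P_n$. Multiplication by $a_j$ acts on $H$, and its transpose is multiplication by $\bar a_j$.

Give all states the same large dimension $q$, and let $B_j$ and $C_{j+1}$ be $\sqrt\kappa I$. Let $a^0$ be the real scalar nest with all $t_j=0$. For an isometry $V:H\to\mathbb R^q$ with $V1=r$, define $A_j$ by letting $w\mapsto wA_j$ be the operator

$$Va_jV^T+a_j^0(I-VV^T).$$

Then $T_j$ acts as multiplication by $t_j$ on $VH$, and as zero on its complement. So we have a nest, and $\zeta=Vf$.

We choose $V$ while the method runs. When sweep $n$ is requested, $V$ has been defined on $H_{n-1}$. Extend it to $H_n$ so that the new directions are orthogonal to all vectors submitted so far. At the end, extend it to $H$ in the same way, with the new directions also orthogonal to $\hat\zeta$. This is possible if $q$ is large enough in terms of $d$, $N$ and $\dim H$.

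A vector $w$ submitted at sweep $n$ then has $V^Tw\in H_{n-1}$. The reply depends only on the restriction of $V$ to $H_n$, so the construction is consistent. Finally $V^T\hat\zeta\in H_N$, and $\|\hat\zeta-\zeta\|\ge\|V^T\hat\zeta-f\|\ge\delta$.

QED.

**Proposition 4.2** Under the conditions of Theorem 2.3, $W_2\ge\Gamma^2/(48\mu)$.

**Proof:** Put $h=\tau(1-\gamma/k)\ge0$. For $|z|=1$ let

$$a_d=\tau z,\qquad a_j=\tau-\kappa/\mu+h(z-1)\quad(j<d).$$

If $|t_{j+1}|\le\tau$, then $\kappa/(1-t_{j+1})$ lies in the disc of radius $\tau\gamma/k$ with rightmost point $\kappa/\mu$. So $t_j$ lies in the disc of radius $\tau\gamma/k+h=\tau$ with rightmost point $\tau$. Thus these are scalar nests. On this set, the elements of $\mathcal P_N$ are Laurent polynomials in $z$ of degree at most $N$.

Let $Z$ be the $d\times d$ matrix with $1$ on the diagonal and $-s$ immediately above it, and let $E=\mathrm{diag}(h,\dots,h,\tau)$. For the scalar nest,

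$$I-J=\mu ZZ^T+(1-z)E,$$

and $f$ is the leading entry of the inverse. Diagonalizing the two quadratic forms simultaneously gives

$$f=\sum_i\frac{w_i}{1+(1-z)\nu_i},\qquad w_i,\nu_i\ge0.$$

Here the $\nu_i$ are the eigenvalues of $(\mu ZZ^T)^{-1}E$, and $w_i$ is the squared first entry of the corresponding normalized eigenvector. Since $(ZZ^T)^{-1}$ has positive entries, the largest eigenvalue $\nu$ has a positive eigenvector, and hence a weight $w>0$. The Fourier coefficient of $z^{N+1}$ in $f$ is therefore at least

$$\frac{w}{1+\nu}\left(\frac\nu{1+\nu}\right)^{N+1}.$$

This is a lower bound for $\delta$ in Lemma 4.1. Consequently $W_2\ge1/\log(1+1/\nu)\ge\nu$.

It remains to estimate $\nu$. For a nonnegative vector $g\ne0$ put $v=Z^{-T}g$. Then $v_{j+1}\ge sv_j\ge0$, so

$$v^TEv=\tau\|v\|^2-\frac{\tau}{k}\sum_{j<d}\gamma v_j^2\ge\tau(1-1/k)\|v\|^2\ge\tfrac13\|v\|^2.$$

Thus $\nu\ge\|v\|^2/(3\mu\|g\|^2)$, and it suffices to arrange that $\|v\|\ge\Gamma\|g\|/4$. The entries of $Z^{-1}$ are $s^{j-i}$ for $i\le j$.

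If $s\le1$, take $g=(1,\dots,1)^T$. Then $g^Tv=\sum_{n<d}(d-n)s^n\ge d\Gamma/2$, which is enough.

If $s\ge1$, take $g_i=s^{-i}$ and put $b_j=s^j$. Then

$$b^Tv=\sum_{i\le j}\gamma^{j-i}\ge\tfrac12\|g\|^2\|b\|^2,\qquad \|g\|\|b\|=s^{d-1}\sum_{n<d}s^{-2n}\ge\Gamma/2,$$

which is again enough.

QED.

This completes the proof of Theorem 2.3.

Reverse sweeps cannot conjugate the data. So a pole of the data which lies on one side of a contour does not help a reverse method to reproduce a pole of $f$ on the other side. We use this freedom to pass a single pole from loop to loop with very little loss of residue.

**Proposition 4.3** The lower bounds of Theorem 2.4 hold.

**Proof:** Assume $\tau\ge1/2$ and $\gamma\le k$. Starting from $p_d=\alpha_d=1$, define for $j=d,\dots,1$

$$\beta_j=\sqrt{\alpha_j^2+k^2-1},\qquad p_{j-1}=p_j\,\frac{1+\alpha_j}{k+\beta_j},\qquad \alpha_{j-1}=\frac{\beta_j}{\gamma}.$$

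By induction $\alpha_j\ge1$ and $\beta_j\ge k$. The $p_j$ decrease as $j$ decreases, and $p_{d-1}=1/k$. Define rational functions of a complex variable $\xi$ by

$$Y_j=\frac{(\alpha_j+1)p_j}{2\xi}-\frac{(\alpha_j-1)\xi}{2p_j},\qquad t_j=\tau\,\frac{Y_j+1}{Y_j-1},$$

so that

$$\frac1{1-t_j}=\frac{Y_j-1}{\mu(Y_j-k)}.$$

Put $a_d=t_d$, and $a_j=t_j-\kappa/(1-t_{j+1})$ for $j<d$. On the imaginary axis $Y_j$ is imaginary, so $|t_j|=\tau$. As $\xi$ runs over that axis, including infinity, we obtain a set $S$ as in Lemma 4.1.

Each equation $Y_j=\text{constant}>0$ has exactly one root in the right half plane, and this root is real and simple. Substitution, using $\alpha_j^2-1=\beta_j^2-k^2$, shows that

$$Y_j(p_j)=1,\quad Y_j'(p_j)=-\frac{\alpha_j}{p_j},\qquad Y_j(p_{j-1})=k,\quad Y_j'(p_{j-1})=-\frac{\beta_j}{p_{j-1}}.$$

Hence the only pole of $t_j$ in the closed right half plane is $p_j$, with residue $-2\tau p_j/\alpha_j$. The only pole of $1/(1-t_j)$ there is $p_{j-1}$, with residue

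$$-\frac{(k-1)p_{j-1}}{\mu\beta_j}=-\frac{2\tau p_{j-1}}{\mu^2\beta_j}.$$

Because $\alpha_j=\beta_{j+1}/\gamma$, the two residues cancel in $a_j$ for every $j<d$. Thus $a_1,\dots,a_{d-1}$ are analytic and bounded in the right half plane, while $a_d=\tau(1+\xi)/(1-\xi)$.

It follows that any $p\in\mathcal P_N$ has no pole in that half plane except at $\xi=1$, where the order is at most $N$. But $f=1/(1-t_1)$ has a pole at $p_0$. Apply the maximum principle to

$$(f-p)\left(\frac{1-\xi}{1+\xi}\right)^N\frac{\xi-p_0}{\xi+p_0}.$$

This function is analytic and bounded in the right half plane, and has modulus $|f-p|$ on the boundary. Evaluating it at $p_0\le1/3$ gives

$$\mu\delta\ge\frac{k-1}{2\beta_1}\left(\frac{1-p_0}{1+p_0}\right)^N\ge\frac{k}{3\beta_1}e^{-3p_0N}.\tag{4}$$

In particular $W_1\ge1/(3p_0)$.

We now estimate $p_0$. Put $V_n=\sum_{i=0}^n\gamma^{-2i}$. Since $\beta_d=k$ and $\beta_{j-1}^2\le\beta_j^2/\gamma^2+k^2$, we have $\beta_j^2\le k^2V_{d-j}$. Therefore

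$$\frac{p_j}{p_{j-1}}\ge1+\frac{k-1}{1+\beta_j}\ge1+\frac1{3\sqrt{V_{d-j}}},$$

and so

$$\frac1{p_0}\ge k\exp\left(\frac14\sum_{n=1}^{d-1}V_n^{-1/2}\right).$$

There are three cases.

(a) If $1\le\gamma\le2$, then $V_n\le\min\{d,2/(\gamma-1)\}$ for $n<d$.

(b) If $1/2\le\gamma<1$, put $m=\min\{d,\lfloor1/(1-\gamma)\rfloor\}$. Since $\gamma^{-2/(1-\gamma)}\le16$, we have $V_n\le16m$ for $n<m$.

(c) If $\gamma<1/2$, then $\Lambda\le\sqrt2$.

In each case the sum is at least a positive absolute constant times $\Lambda$, less an absolute constant. As $k\ge1/\mu$, this gives $W_1\ge ce^{c\Lambda}/\mu$.

If $\gamma\ge1$ then $\beta_1\le k\sqrt d$. So for $\epsilon\le1/(9d)$, (4) gives

$$N_1(\epsilon)\ge\frac1{3p_0}\log\frac1{3\sqrt d\,\epsilon}\ge\frac{\log(1/\epsilon)}{6p_0}.$$

Finally suppose $1<\gamma<k$, and let $\alpha$ and $\lambda$ be as in Theorem 2.4. Then $\alpha_{j-1}^2-\alpha^2=(\alpha_j^2-\alpha^2)/\gamma^2$. So the ratios $p_j/p_{j-1}$ approach $\lambda$ geometrically as $d-j$ increases, and $1/p_0$ is at least a constant times $\lambda^d$. We have $\lambda>\gamma$ because $k>\gamma$.

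QED.

Together with Proposition 3.4, this proves Theorem 2.4.

**5. The Forward Pass.** Transposing the $A_j$, and exchanging $B_j$ with $C_{j+1}^T$, turns a nest into another nest with derivatives $T_j^T$. This exchanges the two kinds of sweep. For affine bodies with known constant terms, an ordinary evaluation of the bodies amounts to a tangent sweep, and our algorithms use only products with the whole matrix $M$. We therefore obtain the following.

**Corollary 5.1** Consider nests with affine bodies whose only constant term is a given vector $b$ in $G_1$. Suppose $y_1^*=(I-T_1)^{-1}b$ is required to accuracy $\epsilon\|b\|/\mu$. The bounds of Theorem 2.4 hold for methods which only evaluate the bodies. Those of Theorem 2.3 hold for methods which may also use reverse sweeps.

Thus at $\gamma=1$ reverse accumulation reduces the cost per digit of the *function value* from $\exp(\Theta(\sqrt d))/\mu$ to order $d^2/\mu$.

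The upper bound of Theorem 2.3 persists locally for nonlinear bodies.

**Proposition 5.2** Assume the conditions of Theorem 2.3, with the states scaled as in §2, and put $\mathcal F(y)=(y-G(y))/\mu$. Suppose $\mathcal F'$ is Lipschitz with constant $K_0$ on the ball of radius $1/(8K_0\Gamma^2)$ about the solution $y^*$. From any point $y$ of that ball, the error can be halved using one evaluation of the bodies and $O(\Gamma^2/\mu)$ sweeps of both kinds at $y$.

**Proof:** Put $e=\|y-y^*\|$. Since $\mathcal F'(y^*)=M$, Lemma 2.5 gives $\|\mathcal F'(y)^{-1}\|\le8\Gamma^2/7$ and $\|\mathcal F'(y)\|\le7/\mu$. The exact Newton step leaves an error of at most $(4\Gamma^2/7)K_0e^2\le e/14$, and so has length at most $15e/14$. Chebyshev iteration on the normal equations finds this step to relative accuracy $1/4$ in $O(\Gamma^2/\mu)$ sweeps. The new error is at most $e/14+15e/56<e/2$.

QED.

**6. Conclusion.** We have considered the worst case cost of the adjoint of a nest of attractive fixed points, for deterministic methods in the Euclidean norm with $\tau\ge1/2$. When $\kappa<(1-\tau)^2$, a nest of any depth costs no more sweeps per digit than a single loop, apart from a factor depending only on $\gamma$. This is so even with reverse sweeps alone. At the threshold, no choice of stopping criteria or acceleration makes a purely reverse method polynomial in the depth, whereas the addition of tangent sweeps makes the cost quadratic. An implementation which expects deep nests therefore has reason to keep its graphs traversable in both directions.

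The constants in the exponents of Theorem 2.4 do not match, and those of Algorithm 3.3 are too large for practical use. We have not treated randomized methods, rounding error, or bodies which read the states of more distant loops. Lemma 3.2 depends on the inner product, and we do not know where the threshold lies for the weighted $\infty$ norms also considered in [4].
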